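# Sharp rates of local convergence of Newton's method under weak majorant condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the weak majorant condition, Newton's method in a Banach space is known to converge superlinearly, but no general rate has been given. We show that a strictly decreasing positive sequence is the error sequence of some problem satisfying this condition if and only if the ratios of its consecutive terms are summable. Suppose that the derivatives of the center and radial majorants increase by at most $a$ and $b$ between zero and the initial error, where $0<a\le b$ and $a+b<1$. Then the worst relative error after $n$ steps is $((\Lambda+o(1))/n)^n$, with $\Lambda=\ln\frac1{1-a}+\frac{b-a}{1-a}$. On this class the resulting number of steps is optimal, to leading order, among deterministic methods. For regular zeros of locally Lipschitz maps definable in an o-minimal structure, we show that the $n$th error ratio is $o(1/(n\ln^2n))$ and that the exponent $2$ cannot be increased.

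**MSC:** 65J15; 65H10; 49M15; 65Y20

**Keywords:** Newton's method; Banach space; Majorant condition; Superlinear convergence; Worst-case complexity; O-minimal structure

## 1. Introduction

We study how fast a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

can be approximated. Here $F$ is Fréchet-differentiable and maps an open convex subset $\mathcal D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. The standard tool is Newton's method (NM)

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$

We write $d_n=\|x_n-x^*\|$ and $q_n=d_{n+1}/d_n$, with $q_n=0$ if $d_n=0$.

Wang [13] and Wang and Li [14] analyzed NM under generalized Lipschitz conditions. Ferreira [5] only required the variation of $F'$ along rays from $x^*$ to be dominated by that of an increasing function $f'$. Argyros and Hilout [1] added a center majorant $f_0$ and obtained a larger convergence ball. Under these weak hypotheses, what [1,5] prove about speed is $q_n\to0$. An extra monotonicity hypothesis with a parameter $p\in[0,1]$ gives order $1+p$. For $p=0$ the resulting closed-form bound is geometric.

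This leads to the following question: *how slowly can NM converge under the weak majorant condition, and which error sequences occur?*

Since $f'$ may have an arbitrarily bad modulus of continuity, one might expect that nothing beyond $q_n\to0$ holds. We show that $\sum q_n<\infty$ always, and that this is the only restriction on a strictly decreasing positive error sequence. We then find the exact constant in the worst-case rate, which measures what the center majorant contributes to the speed. We also characterize the tails of the error sequences in the case $p=0$, and we prove a lower bound for all deterministic methods. To our knowledge these results are new.

The closest earlier estimate that we know is Radzik's inequality for the monotone Newton iterates of a concave function of one variable ([10]; see [3, Lemma 3.1]). It charges slow progress to a change of slope. Our inequality (2.6) uses the same principle for operators in Banach spaces, where the extremal iterates oscillate. Passing from a summability estimate to an explicit superlinear rate is familiar from quasi-Newton methods [11]. Individual scalar examples of NM with nonclassical rates appear in [6].

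Section 2 contains the main theorems and their proofs. Section 3 treats generalized Lipschitz conditions and definable operators, with examples.

## 2. Rate of convergence analysis for NM

Let $U(z,r)$ be the open ball with center $z$ and radius $r$. We use the setting of [1]. Assume that $F(x^*)=0$ and that $F'(x^*)$ has a bounded inverse. Let $R>0$ and $\kappa=\sup\{t\in[0,R):U(x^*,t)\subset\mathcal D\}$. Let $f_0,f:[0,R)\to\mathbb R$ be continuously differentiable, with

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le f_0'(\|x-x^*\|)+1, \tag{2.1}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x_\theta))\|\le f'(\|x-x^*\|)-f'(\theta\|x-x^*\|) \tag{2.2}$$

for $x\in U(x^*,\kappa)$, $\theta\in[0,1]$ and $x_\theta=x^*+\theta(x-x^*)$. Assume also:

- $(\mathcal H_1)$ $f_0(0)=f(0)=0$ and $f_0'(0)=f'(0)=-1$;
- $(\mathcal H_2)$ $f_0'$ and $f'$ are strictly increasing, and $f_0'\le f'$.

Let $\nu=\sup\{t:f'(t)<0\}$ and $\nu_0=\sup\{t:f_0'(t)<0\}$. Define

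$$e(t)=tf'(t)-f(t)=\int_0^ts\,df'(s),\qquad Q(t)=\frac{e(t)}{t\,|f_0'(t)|}\quad(0<t<\nu_0). \tag{2.3}$$

The convergence radius in [1] is $r_0=\min\{\kappa,\rho_0\}$, where $\rho_0=\sup\{\delta<\nu:Q<1\text{ on }(0,\delta)\}$. The case $p=0$ of the extra hypothesis in [1] reads:

- $(\mathcal H_3)$ $Q$ is strictly increasing on $(0,\nu_0)$.

We assume $(\mathcal H_3)$ only where stated.

A problem $(F,f_0,f,x_0)$ is *admissible* if (2.1), (2.2), $(\mathcal H_1)$ and $(\mathcal H_2)$ hold and $0<d_0<r_0$. It is *scalar* if $\mathcal X=\mathcal Y=\mathcal D=\mathbb R$. For $0<a\le b<1$, let $\mathcal A(a,b)$ be the class of admissible problems, in all Banach spaces, with

$$1+f_0'(d_0)\le a,\qquad 1+f'(d_0)\le b. \tag{2.4}$$

Every admissible problem lies in such a class. Put

$$\Lambda(a,b)=\ln\frac1{1-a}+\frac{b-a}{1-a},\qquad W_n(a,b)=\sup_{\mathcal A(a,b)}\frac{d_n}{d_0},\qquad \bar q_n=\sup_{k\ge n}q_k. \tag{2.5}$$

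**Theorem 2.1.** *Let $0<a\le b<1$.*

*(a) Every admissible problem satisfies $\sum q_n<\infty$ and $n\,d_n^{1/n}\to0$. On $\mathcal A(a,b)$,*

$$P:=(1+q_0)\prod_{n\ge1}\frac{1+q_n}{1+q_{n-1}q_n}\le \exp\Lambda(a,b). \tag{2.6}$$

*If $a+b<1$, then on $\mathcal A(a,b)$ we also have*

$$\sum_{n\ge0}q_n\le S:=\frac b{1-a-b},\qquad d_n\le d_0\Big(\frac Sn\Big)^n\quad(n\ge1). \tag{2.7}$$

*(b) Conversely, every strictly decreasing positive sequence $\{d_n\}$ with $\sum d_{n+1}/d_n<\infty$ is the error sequence of a scalar admissible problem with $f_0=f$. If $P<1/(1-b)=\exp\Lambda(b,b)$, this problem can be chosen in $\mathcal A(b,b)$.*

*(c) If $a+b<1$, then*

$$\lim_{n\to\infty}n\,W_n(a,b)^{1/n}=\Lambda(a,b).$$

*(d) If an admissible problem satisfies $(\mathcal H_3)$ and all $d_n$ are positive, then*

$$\sum_{n\ge0}\bar q_{n+1}\ln\frac1{q_n}<\infty, \tag{2.8}$$

*and $q_n=o(1/(n\ln n))$.*

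*(e) Conversely, let $\{d_n\}$ decrease strictly to zero and satisfy (2.8). Then some tail $\{d_n\}_{n\ge N}$ is the error sequence of a scalar admissible problem satisfying $(\mathcal H_3)$, with $f_0=f$.*

A *deterministic method* for scalar problems starts at $z_0=x_0$ and chooses $z_{n+1}\in\mathbb R$ as a function of the germs of $F$ at $z_0,\dots,z_n$. It may use memory, any derivatives that exist, and the majorants themselves.

**Theorem 2.2.** *Let $0<a\le b$ and $a+b<1$.*

*(a) Let $\delta_k>0$ and $\sum_{k\ge0}\delta_k\le a/60$. There is a majorant $f$ such that, for every deterministic method, some scalar problem $(F,f,f,0)\in\mathcal A(a,b)$ satisfies*

$$|z_n-x^*|\ge\tfrac13\,\delta_1\cdots\delta_n\,d_0\qquad(n\ge1).$$

*(b) As $\varepsilon\to0$, the number of steps that NM needs to guarantee relative error $\varepsilon$ on $\mathcal A(a,b)$ is*

$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

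*Every deterministic method needs at least $1-o(1)$ times as many steps, already on the scalar problems in this class.*

The proofs are divided into nine lemmas. We begin with the upper bounds. The one-step estimate in the first lemma is [1, Lemma 2.7].

**Lemma 2.3.** *For an admissible problem, NM is well defined, $d_n\to0$, and $q_n\le Q(d_n)<1$ whenever $d_n>0$. Moreover,*

$$e(t)\le t\,(1+f'(t)). \tag{2.9}$$

*If $a+b<1$, the requirement $d_0<r_0$ follows from $d_0<\kappa$ and (2.4).*

**Proof.** Let $0<t=\|x-x^*\|<r_0$. By (2.1) and the Banach lemma, $\|F'(x)^{-1}F'(x^*)\|\le1/|f_0'(t)|$. We have

$$x-F'(x)^{-1}F(x)-x^*=F'(x)^{-1}\int_0^1(F'(x)-F'(x_\theta))(x-x^*)\,d\theta .$$

By (2.2), this vector has norm at most $tQ(t)<t$. A positive limit $d$ of $\{d_n\}$ would satisfy $d\le dQ(d)<d$, so $d_n\to0$.

The integral in (2.3) gives (2.9). Under (2.4) we have $f'(d_0)<0$ and $Q\le b/(1-a)$ on $(0,d_0]$. If $a+b<1$, continuity gives $d_0<\rho_0$. $\square$

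In the next two lemmas we put $w_n=1+f'(d_n)$ and $\alpha_n=e(d_n)/d_n$, with $\alpha_n=0$ if $d_n=0$. By (2.9), $\alpha_n\le w_n\to0$. Splitting the integral in (2.3) at $d_{n+1}$ gives

$$\alpha_n\le q_n\alpha_{n+1}+w_n-w_{n+1}. \tag{2.10}$$

**Lemma 2.4.** *Inequality (2.6) holds on $\mathcal A(a,b)$.*

**Proof.** Define

$$D(w)=1-\min\{w,a\},\qquad D_n=D(w_n),\qquad u_n=\frac{\alpha_n}{D_n},\qquad \lambda_n=\int_{w_{n+1}}^{w_n}\frac{dw}{D(w)} .$$

Then $\sum\lambda_n\le\int_0^b dw/D(w)=\Lambda(a,b)$. By $(\mathcal H_2)$ and (2.4), $|f_0'(d_n)|\ge D_n$. Hence $q_n\le u_n$, and $u_n\to0$.

For $w\le w_n$ we have $D(w)\le D_n+w_n-w$. Therefore

$$\exp\lambda_n\ge1+\frac{w_n-w_{n+1}}{D_n}\ge\frac{D_{n+1}}{D_n}.$$

Dividing (2.10) by $D_n$ and adding $1$, we get

$$1+u_n\le(1+q_nu_{n+1})\exp\lambda_n .$$

The product of these inequalities for $0\le n\le N$ gives

$$(1+u_0)\prod_{n=1}^N\frac{1+u_n}{1+q_{n-1}u_n}\le(1+q_Nu_{N+1})\exp\Lambda(a,b).$$

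Since $q_{n-1}<1$, the left side increases with each $u_n$. Replace $u_n$ there by $q_n$ and let $N\to\infty$. $\square$

**Lemma 2.5.** *The remaining assertions of Theorem 2.1(a) hold. If $a+b<1$, then $\limsup nW_n(a,b)^{1/n}\le\Lambda(a,b)$.*

**Proof.** Let $a+b<1$ and $\vartheta=b/(1-a)<1$. On $\mathcal A(a,b)$ we have $q_n\le\alpha_n/(1-a)\le\vartheta$. Summing (2.10) gives

$$(1-\vartheta)\sum_{n=0}^N\alpha_n\le b+\vartheta\alpha_{N+1}.$$

Hence $\sum q_n\le b/((1-a)(1-\vartheta))=S$. The arithmetic–geometric mean inequality completes (2.7).

Now take any admissible problem whose iteration does not terminate. Restarted at $x_N$ with $N$ large, it belongs to $\mathcal A(1/4,1/4)$. Thus $T_N=\sum_{k\ge N}q_k$ is finite and tends to zero. From $d_n\le d_N(T_N/(n-N))^{n-N}$ we get $\limsup nd_n^{1/n}\le T_N$ for every $N$.

For the last assertion, fix $\delta\in(0,1/2)$ and a problem in $\mathcal A(a,b)$. Let $G$ be the set of $k\in\{1,\dots,n-1\}$ with $q_{k-1}\le\delta$ and $q_k\le\delta$. By (2.7), its cardinality $m$ is at least $n-1-2S/\delta$. For $k\in G$,

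$$\ln\frac{1+q_k}{1+q_{k-1}q_k}\ge q_k-q_k^2-q_{k-1}q_k\ge(1-2\delta)q_k .$$

All factors in (2.6) are at least $1$, so $\sum_{k\in G}q_k\le\Lambda(a,b)/(1-2\delta)$. For large $n$ it follows that

$$\frac{d_n}{d_0}\le\prod_{k\in G}q_k\le\Big(\frac{\Lambda(a,b)}{(1-2\delta)m}\Big)^m .$$

The difference $n-m$ is bounded independently of $n$ and of the problem. Take $n$th roots, let $n\to\infty$, and then let $\delta\to0$. $\square$

**Lemma 2.6.** *Let $\{d_n\}$ decrease strictly to zero. Suppose that $q_n\le\mu(d_n)$, where $\mu$ is nondecreasing and $\int_0^{d_0}\mu(t)\,dt/t<\infty$. Then (2.8) holds and $\bar q_n=o(1/(n\ln n))$. In particular, Theorem 2.1(d) holds.*

**Proof.** On $[d_{n+1},d_n]$ we have $\mu\ge\mu(d_{n+1})\ge\bar q_{n+1}$. Integrating against $dt/t$ and summing gives (2.8).

The integral condition forces $\mu(0+)=0$, so $\bar q_n\to0$. Then (2.8) gives $\sum\bar q_n<\infty$, and monotonicity gives $n\bar q_n\to0$. Hence $\ln(1/q_n)\ge\ln n$ eventually, and $\sum_{k\ge1}\bar q_{k+1}\ln k<\infty$. The terms with $n/2\le k<n$ add up to at least $\lfloor n/2\rfloor\,\bar q_n\ln(n/2)$, so this quantity tends to zero.

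Under $(\mathcal H_3)$ take $\mu=Q$. Since $(f(t)/t)'=e(t)/t^2$,

$$\int_0^{d_0}\frac{Q(t)}t\,dt\le\frac{1+f(d_0)/d_0}{|f_0'(d_0)|}<\infty.\qquad\square$$

We turn to the converse statements. As in the usual examples for the optimality of convergence radii (see [5]), we use odd functions.

Let $\{d_k\}$ decrease strictly to zero and let $\sigma_k\in\{-1,1\}$. Let $\pi_k$ be a continuous function that equals $0$ on $[0,d_{k+1}]$, equals $1$ on $[d_k,\infty)$, and increases strictly in between. Put

$$\xi_k=\int t\,d\pi_k(t)\in(d_{k+1},d_k),\qquad \gamma_k=\frac{\xi_k+\sigma_kd_{k+1}}{\xi_k+\sigma_{k+1}d_{k+2}}>0 .$$

Any prescribed value of $\xi_k$ in $(d_{k+1},d_k)$ is obtained by taking, on that interval, a suitable positive power of $(t-d_{k+1})/(d_k-d_{k+1})$ for $\pi_k$.

**Lemma 2.7.** *Suppose that $\sum|\ln\gamma_k|<\infty$. Put $A_k=\prod_{j\ge k}\gamma_j^{-1}$ and $\Delta_k=A_{k+1}-A_k$. Define $F$ on $\mathbb R$ by $F(0)=0$ and*

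$$F'(x)=1-\sum_{k\ge0}\Delta_k\pi_k(|x|).$$

*Then $F$ is continuously differentiable, $F'(0)=1$ and $F'(d_k)=A_k$. The iterates of NM from $x_0=d_0$ satisfy $|x_k|=d_k$ for all $k$. Condition (2.2) holds at $x^*=0$, with $R=2d_0$, for the function $f$ given by $f(0)=0$ and*

$$f'(t)=-1+\sum_{k\ge0}|\Delta_k|\pi_k(t)+\max\{t-d_0,0\}. \tag{2.11}$$

*This derivative is continuous and strictly increasing.*

**Proof.** We have $A_k\to1$ and $\Delta_k=A_k(\gamma_k-1)$, so $\sum|\Delta_k|<\infty$. Since $d_{k+1}>d_{k+2}$, the number $\Delta_k$ is nonzero and has sign $\sigma_k$. These facts give every assertion except the one about the iterates.

The relation $A_{j+1}=\gamma_jA_j$ can be written as

$$\Delta_j\xi_j=\sigma_jA_jd_{j+1}-\sigma_{j+1}A_{j+1}d_{j+2}.$$

Therefore

$$F(d_k)-d_kF'(d_k)=-\int_0^{d_k}t\,dF'(t)=\sum_{j\ge k}\Delta_j\xi_j=\sigma_kA_kd_{k+1}.$$

The Newton map sends $d_k$ to $-\sigma_kd_{k+1}$, and it is odd. $\square$

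**Lemma 2.8.** *Theorem 2.1(b) holds.*

**Proof.** Summability gives $d_k\to0$ and

$$P=\prod_{k\ge0}\frac{d_k+d_{k+1}}{d_k+d_{k+2}}<\infty .$$

Let $b<1$ satisfy $P<1/(1-b)$, and take all $\sigma_k=1$. Then $\gamma_k>1$, and $\gamma_k$ tends to the $k$th factor of this product as $\xi_k\to d_k$. We can thus choose the $\xi_k$ so that $\prod\gamma_k<1/(1-b)$.

Apply Lemma 2.7 and put $f_0=f$. On $[0,d_0]$ we have $f=-F$, so $1+f'(d_0)=1-A_0<b$. The function $tQ(t)=e(t)/|f'(t)|$ is increasing on $(0,d_0]$ and equals $d_{k+1}$ at $d_k$. For $t\in(d_{k+1},d_k]$ this gives $tQ(t)\le d_{k+1}<t$. Hence $Q<1$ on $(0,d_0]$, and $d_0<r_0$ by continuity. $\square$

**Lemma 2.9.** *If $a+b<1$, then $\liminf nW_n(a,b)^{1/n}\ge\Lambda(a,b)$.*

**Proof.** The slope of our example first oscillates near the smallest value allowed by (2.1), and then rises to $1$ as the iterates approach $x^*$.

Fix $\tau\in(0,1)$ and put

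$$a'=\tau a,\qquad b'=\tau b,\qquad c=\Lambda(a',b'),\qquad c_1=\ln\frac1{1-a'}\le c .$$

For large $n$, let $m=\lfloor n(1-c_1/c)\rfloor$ and $d_0=1$. Choose

$$q_k=\begin{cases}c/n,&k<n,\\ c\,n^{-2}2^{-k},&k\ge n,\end{cases}\qquad \sigma_k=\begin{cases}(-1)^k,&k<m,\\1,&k\ge m,\end{cases}\qquad \xi_k=\Big(1-\frac1n\Big)d_k .$$

Uniformly in $k$,

$$\ln\gamma_k=\ln\frac{1-1/n+\sigma_kq_k}{1-1/n+\sigma_{k+1}q_kq_{k+1}}=\sigma_kq_k\,(1+O(1/n)).$$

Hence Lemma 2.7 applies. For $k\ge m$ the numbers $A_k$ increase to $1$, and $\ln A_m=-c_1+O(1/n)$. For $k\le m$ the alternating signs give $A_k=1-a'+O(1/n)$. Since $F'$ is monotone on each interval $[d_{k+1},d_k]$, we get $\sup|F'-1|=a'+O(1/n)$. Also,

$$1+f'(d_0)=\sum_k|\Delta_k|=(1-A_m)+m(1-a')\frac cn+O(1/n)=b'+O(1/n).$$

Fix $a_1\in(a',a)$. For large $n$ we have $|F'-1|\le a_1$ and $1+f'(d_0)\le b$.

Choose a $C^1$ function $\chi:[0,\infty)\to[0,a)$ with $\chi(w)=w$ on $[0,a_1]$ and $0<\chi'\le1$. Define $f_0(0)=0$ and $f_0'=-1+\chi(1+f')$. Then $(\mathcal H_1)$, $(\mathcal H_2)$ and (2.4) hold. So does (2.1), because

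$$|F'(x)-1|\le\min\{1+f'(|x|),a_1\}\le\chi(1+f'(|x|)).$$

By Lemma 2.3 the problem belongs to $\mathcal A(a,b)$. Thus $W_n(a,b)\ge(c/n)^n$ for all large $n$. Let $\tau\to1$. $\square$

**Lemma 2.10.** *Theorem 2.1(e) holds.*

**Proof.** Since $\sum\ln(1/q_n)=\infty$, condition (2.8) forces $\bar q_n\to0$. Choose a continuous nondecreasing $\mu$ on $(0,d_0]$ with $\mu(d_n)=2\bar q_n$. On $[d_{n+1},d_n]$, let its increase take place so close to $d_n$ that

$$\int_{d_{n+1}}^{d_n}\frac{\mu(t)}t\,dt\le2\bar q_{n+1}\ln\frac1{q_n}+2^{-n}.$$

With $R=d_0$, define

$$f_0(t)=f(t)=-t+t\int_0^t\frac{\mu(s)}s\,ds. \tag{2.12}$$

Then $f'(t)=-1+\mu(t)+\int_0^t\mu(s)\,ds/s$ and $e(t)=t\mu(t)$, so $Q=\mu/|f'|$. Hypotheses $(\mathcal H_1)$–$(\mathcal H_3)$ follow.

Choose $N$ with $d_N<\rho_0$ and $\bar q_N\le1/2$. For $k\ge N$, put $\sigma_k=1$ and $m_k=f'(d_k)-f'(d_{k+1})$. On $[d_{k+1},d_k]$, let $\pi_k=(f'-f'(d_{k+1}))/m_k$. Then

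$$m_k\xi_k=e(d_k)-e(d_{k+1})\ge\mu(d_k)(d_k-d_{k+1})\ge d_{k+1}.$$

Hence $1<\gamma_k\le1+d_{k+1}/\xi_k\le1+m_k$. Since $\sum m_k<\infty$, Lemma 2.7 applies to the tail $\{d_k\}_{k\ge N}$.

We have $A_k\le1$, and so $0<\Delta_k\le m_k$. Every increment of $F'$ on $[0,R)$ is therefore bounded in absolute value by the corresponding increment of $f'$. Thus (2.1) and (2.2) hold with the function (2.12). $\square$

Theorem 2.1 follows from Lemmas 2.3–2.10. The last lemma uses the resisting oracle technique of complexity theory [8].

**Lemma 2.11.** *Theorem 2.2 holds.*

**Proof.** (a) Let $\psi(s)=1$ for $|s|\le1/2$ and $\psi(s)=0$ for $|s|\ge1$. In between, let $\psi(s)=3y^2-2y^3$ with $y=2-2|s|$. Then $\psi'$ is Lipschitz with constant $24$.

Put $\ell_0=1$, $\ell_{k+1}=\delta_k\ell_k$ and $R=5/4$. Define $f(0)=0$ and

$$f'(t)=-1+48\sum_{k\ge0}\delta_k\min\{t/\ell_k,\,5/4\}.$$

This derivative is continuous and strictly increasing on $[0,R)$, and $1+f'\le a$.

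Given signs $\sigma_k$, define

$$c_0=0,\qquad c_{k+1}=c_k+2\sigma_k\ell_{k+1},\qquad I_k=[c_k-\ell_k,c_k+\ell_k],$$

$$F(x)=x-\sum_{k\ge0}2\sigma_k\ell_{k+1}\,\psi\Big(\frac{x-c_k}{\ell_k}\Big).$$

The series and its derivative converge uniformly. Every point of $I_{k+1}$ is within $3\delta_k\ell_k\le\ell_k/20$ of $c_k$. So the intervals are nested and shrink to a point $x^*$, at which $F(x^*)=0$ and $F'(x^*)=1$.

The derivative of the $k$th term has Lipschitz constant $48\delta_k/\ell_k$ and vanishes for $|x-x^*|\ge5\ell_k/4$. Summation gives (2.2), and hence (2.1) with $f_0=f$. For $x_0=0$ we have $\ell_1\le d_0\le3\ell_1$. By Lemma 2.3, $(F,f,f,0)\in\mathcal A(a,b)$ for every choice of signs.

Now choose the signs recursively. Once $z_k$ is known, take $\sigma_k$ with $\sigma_k(z_k-c_k)\le0$. Then $\operatorname{dist}(z_k,I_{k+1})\ge\ell_{k+1}$. All later terms of the series are supported in $I_{k+1}$. Hence the germ of $F$ at $z_k$ does not depend on later signs, and $z_{k+1}$ is determined. For the resulting $F$,

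$$|z_n-x^*|\ge\ell_{n+1}\ge\tfrac13\,\delta_1\cdots\delta_n\,d_0 .$$

(b) By Theorem 2.1(c), $\ln W_n(a,b)=-n\ln n+O(n)$. For the lower bound, fix $n$ and take $\delta_k=a/(120(n+1))$ for $k\le n$, with the remaining $\delta_k$ summing to $a/120$. By (a), the logarithm of the worst relative error of any deterministic method at step $n$ is at least $-n\ln n-O(n)$. Solving both relations for $n$ gives the assertion. $\square$

**Remark 2.12.** (a) Continuity of $F'$ alone does not give summability. Let $0<q_n\le1/4$ be any sequence tending to zero, and put $d_0=1$ and $d_{n+1}=q_nd_n$. The function

$$F(x)=x+\sum_n\frac{q_n}{1-q_n}(x-d_n)\,\psi\Big(\frac{2(x-d_n)}{d_n}\Big)$$

is $C^1$, has $F'(0)=1$, and has the Newton iterates $d_n$. For $q_n=1/(n+4)$, Theorem 2.1(a) shows that it has no weak majorant at $0$.

(b) The rate $nd_n^{1/n}\to0$ cannot be improved. Given positive $\epsilon_n\to0$, choose $0=n_0<n_1<\cdots$ with $\epsilon_{n_j}\le2^{-j}$ for $j\ge1$. Put $d_0=1$ and $q_k=2^{-j}/n_j$ for $n_{j-1}\le k<n_j$. This error sequence occurs by Theorem 2.1(b), and $nd_n^{1/n}\ge\epsilon_n$ for $n=n_1,n_2,\dots$.

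(c) Theorem 2.1(c) needs some restriction on $a$ and $b$. Let $q_0=\dots=q_{n-1}$ tend to $1$, and let the sum of the other ratios tend to $0$. Then $P\to2$. By Theorem 2.1(b), $W_n(b,b)=1$ for all $n$ when $b>1/2$.

(d) Theorem 2.2(b) concerns the leading term of the number of steps. We do not claim that the constant $\Lambda(a,b)$ is optimal among all methods.

## 3. Special cases and applications

### 3.1. Convergence under generalized Lipschitz condition

**Proposition 3.1.** *Let $F$, $x^*$ and $\kappa$ be as in Section 2. Let $L_0\le L$ be positive integrable functions on $[0,R)$. Suppose that, for $t=\|x-x^*\|<\kappa$ and $\theta\in[0,1]$,*

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le\int_0^tL_0(u)\,du,$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x_\theta))\|\le\int_{\theta t}^tL(u)\,du .$$

*Let $0<d_0<\kappa$, and put $a=\int_0^{d_0}L_0$ and $b=\int_0^{d_0}L$. If $a+b<1$, then NM is well defined and*

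$$\|x_n-x^*\|\le\Big(\frac b{(1-a-b)\,n}\Big)^n\|x_0-x^*\|\qquad(n\ge1).$$

*Parts (b) and (c) of Theorem 2.1 remain true when only majorants of this integral type are allowed.*

**Proof.** Take $f(t)=\int_0^tL(u)(t-u)\,du-t$, and define $f_0$ from $L_0$ in the same way. Apply Lemma 2.3 and (2.7). In Lemmas 2.8 and 2.9, use the power functions described before Lemma 2.7. Then $f'$ and $f_0'$ are absolutely continuous, with $0<f_0''\le f''$ almost everywhere. $\square$

**Remark 3.2.** If $L^r$ is integrable for some $r>1$, Hölder's inequality gives $e(t)=O(t^{2-1/r})$, and hence order of convergence at least $2-1/r$. Proposition 3.1 settles the endpoint $r=1$. For that case, [5, Theorem 14] and [1, Proposition 3.6] give $q_n\to0$ unless further hypotheses are added.

**Example 3.3.** Suppose that only the bounds $a=0.2$ and $b=0.4$ are known. The one-step estimate $Q\le b/(1-a)$ gives $d_n/d_0\le2^{-n}$, whereas (2.7) gives $d_n/d_0\le n^{-n}$.

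| $n$ | One-step estimate | Estimate (2.7) |
|---|---|---|
| 5 | $3.1\times10^{-2}$ | $3.2\times10^{-4}$ |
| 10 | $9.8\times10^{-4}$ | $1.0\times10^{-10}$ |
| 14 | $6.1\times10^{-5}$ | $9.0\times10^{-17}$ |
| 20 | $9.5\times10^{-7}$ | $9.5\times10^{-27}$ |

A relative error of $10^{-16}$ is guaranteed after 14 steps instead of 54. The exact asymptotic constant is $\Lambda(0.2,0.4)=0.4731\ldots$. Without the center bound it is $\Lambda(0.4,0.4)=0.5108\ldots$.

### 3.2. Convergence for definable operators

Lemma 2.6 needs only a bound on the linearization error. For a large class of operators, such a bound holds automatically.

Fix an o-minimal structure on the real field [4]. An example is the structure containing all semialgebraic sets, the exponential function and all restricted analytic functions. We use three known facts.

1. A definable function on $(0,\delta)$ is $C^1$, monotone and of constant sign (possibly zero) on some interval $(0,\delta')$ [4].
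2. A definable family of nonempty sets has a definable selection [4].
3. The structure has an o-minimal expansion in which $\exp$ and $\ln$ are definable [12].

For a locally Lipschitz map $F$, let $\partial F(x)$ be the Clarke Jacobian, that is, the convex hull of all limits of $F'(y)$ as $y\to x$ through points of differentiability. We consider the iteration of [9],

$$x_{n+1}=x_n-J_n^{-1}F(x_n),\qquad J_n\in\partial F(x_n), \tag{3.1}$$

which is NM when $F$ is $C^1$.

Bolte, Daniilidis and Lewis [2] proved that definable locally Lipschitz maps are semismooth. This gives superlinear convergence of (3.1) at regular zeros, and they obtained an order greater than $1$ in the polynomially bounded case. The next result gives a rate in every o-minimal structure. Its proof integrates along a nearly extremal definable curve, an idea used by Kurdyka [7] for gradient inequalities.

**Proposition 3.4.** *Let $\mathcal D\subset\mathbb R^m$ be open, let $F:\mathcal D\to\mathbb R^m$ be definable and locally Lipschitz, and let $F(x^*)=0$. Use the Euclidean norm.*

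*(a) There are $\delta>0$ and a continuous nondecreasing $\mu\ge0$ on $(0,\delta)$ such that*

$$\|F(x)-J(x-x^*)\|\le t\,\mu(t)\qquad\text{for }0<t=\|x-x^*\|<\delta,\ J\in\partial F(x), \tag{3.2}$$

*and*

$$\int_0^\delta\frac{\mu(t)}t\,dt<\infty,\qquad \lim_{t\to0}\mu(t)\,\ln\frac1t\,\ln\ln\frac1t=0. \tag{3.3}$$

*(b) Suppose that $x^*$ is regular, meaning that all matrices in $\partial F(x^*)$ are invertible. For $x_0$ close enough to $x^*$, iteration (3.1) is well defined, converges to $x^*$, and satisfies*

$$q_n=o\Big(\frac1{n\ln^2n}\Big).$$

**Proof.** (a) Assume $x^*=0$, and let $K$ be a Lipschitz constant of $F$ near $0$. The set $\Omega$ of points of differentiability and the derivative on it are definable. For small $t$ put

$$\mu(t)=\sup\{\|F'(x)x-F(x)\|/t:\ x\in\Omega,\ \|x\|=t\},$$

with $\sup\emptyset=0$. This function is definable and bounded by $2K$. After shrinking $\delta$, it is continuous and monotone, and either identically zero or positive. Limits and convex combinations give (3.2). If $\mu\equiv0$, nothing remains to be proved.

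Let $\mu>0$. By definable selection there is a definable curve $x(t)=tu(t)\in\Omega$ with $\|u(t)\|=1$ and

$$\|F'(x(t))x(t)-F(x(t))\|\ge t\mu(t)/2 .$$

Put $h(t)=F(x(t))/t$, so that $\|h\|\le K$. After shrinking $\delta$ again, all components of $u$ and $h$ are $C^1$, monotone and bounded. Hence $u'$ and $h'$ are integrable on $(0,\delta)$. The chain rule gives

$$h'(t)=\frac{F'(x(t))x(t)-F(x(t))}{t^2}+F'(x(t))u'(t).$$

Therefore $\mu(t)/t\le2\|h'(t)\|+2K\|u'(t)\|$, which proves the first part of (3.3). A positive nonincreasing $\mu$ could not satisfy it, so $\mu$ is nondecreasing.

By facts 3 and 1, the function $\mu(t)\ln(1/t)\ln\ln(1/t)$ has a limit in $[0,\infty]$ as $t\to0$. A nonzero limit would make the integral in (3.3) diverge.

(b) By compactness and upper semicontinuity of $\partial F$, there is $M$ such that $\|J^{-1}\|\le M$ for all $J\in\partial F(x)$ with $x$ near $x^*$. By (3.2), $q_n\le M\mu(d_n)$ whenever $d_n$ is small and positive. This gives convergence for small $d_0$.

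We may assume that all $d_n$ are positive. Lemma 2.6, applied to $M\mu$, shows that $q_n\le1/n$ eventually. Hence $s_n:=\ln(1/d_n)\ge\frac12n\ln n$ for large $n$. By (3.3),

$$q_n=o\Big(\frac1{s_n\ln s_n}\Big)=o\Big(\frac1{n\ln^2n}\Big).\qquad\square$$

**Example 3.5.** The exponent $2$ in Proposition 3.4(b) cannot be increased, even for $C^1$ functions of one variable. Near $0$, let

$$F(x)=x-\frac{x}{\ln\ln\ln(1/|x|)},\qquad F(0)=0 .$$

This function is definable in the real exponential field. With $s=\ln(1/|x|)$,

$$F'(x)=1-\frac1{\ln\ln s}-\frac1{s\ln s\,(\ln\ln s)^2},\qquad F(x)-xF'(x)=\frac x{s\ln s\,(\ln\ln s)^2}.$$

So $F$ is $C^1$ and $F'(0)=1$. For small $x_0\ne0$, NM converges and

$$q_n\sim\frac1{s_n\ln s_n\,(\ln\ln s_n)^2},\qquad s_{n+1}-s_n=\ln\frac1{q_n}\sim\ln s_n .$$

The increments of $s_n/\ln s_n$ therefore tend to $1$, so $s_n\sim n\ln n$. We conclude that

$$q_n\sim\frac1{n\,\ln^2n\,(\ln\ln n)^2}.$$
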